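\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\tX}{\tilde{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\RG}{\mathcal{R}_G}
\newcommand{\RC}{\mathcal{R}_C}
\newcommand{\AG}{\mathcal{A}_G}
\newcommand{\AC}{\mathcal{A}_C}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Secret-Key Agreement Using Physical Identifiers Beyond Less Noisy Authentication Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secret-key agreement using physical identifiers, the trade-off among secret-key, storage, and privacy-leakage rates is in general described by two auxiliary random variables. Yachongka, Yagi, and Ochiai gave an expression with one auxiliary random variable for less noisy authentication channels, and left more capable channels and vector Gaussian sources open. We prove that their expression is the capacity region for vector Gaussian sources and channels with nonsingular authentication noise. No ordering of the channels is needed, the enrollment may be noisy, and the region is computed by a convex program. For finite alphabets, we give a necessary and sufficient condition for the expression to be tight within a class that contains all less noisy systems and all systems with a binary enrollment measurement. We also show that a finite authentication channel makes the expression tight for every source and enrollment channel only if it is less noisy in one of the two directions. Finally, for more capable channels in either direction, we prove that no formula in the joint entropies of the system and one auxiliary random variable, generated from the enrollment measurement, gives the capacity region throughout the class.
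\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{device} with a physical unclonable function can regenerate a secret key from its own manufacturing variations whenever the key is needed. Biometric traits can be used in the same way. Two readings of such an identifier rarely agree, so the key is regenerated with the aid of public helper data. These data occupy storage, and they reveal part of an identifier that may be impossible to replace.

An authentication system of this kind has two phases. At enrollment, an encoder measures the identifier through an \emph{enrollment channel} (EC) and publishes helper data. At authentication, a decoder and an eavesdropper (Eve) measure the identifier through an \emph{authentication channel} (AC), whose two marginals are called the main channel and Eve's channel. The key is extracted from the measurement in the generated-secret (GS) model and is supplied from outside in the chosen-secret (CS) model. The capacity region describes the best trade-off among the secret-key, storage, and privacy-leakage rates.

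\subsection{Related Work}
The trade-off between key rate and privacy leakage was first determined in \cite{iw,lhp}. Noisy enrollment was added in \cite{gk} and side information at Eve in \cite{kc}. G\"unl\"u et al.\ \cite{gksc} treated both and expressed the capacity regions with two auxiliary random variables. Yachongka, Yagi, and Ochiai \cite{yyo} removed one of these variables when one marginal of the AC is less noisy than the other. Their theorem is the starting point of this paper.

For Gaussian models with side information at Eve, the capacity regions known to us concern a scalar identifier. Noiseless enrollment is treated in \cite{yyoo}, noisy enrollment in \cite{yyo}, and compound vector observations with noiseless enrollment in \cite{yc}. For vector sources without a privacy constraint, Watanabe and Oohama \cite{wo} proved that one Gaussian auxiliary random variable attains the trade-off between key and communication rates. Product sources were studied for the same two rates in \cite{lcv}.

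Similar questions arise for wiretap channels. Ozel and Ulukus \cite{ou} found conditions under which one of the two auxiliary random variables of the rate-equivocation region can be dropped. In particular, rate splitting is unnecessary for a binary symmetric main channel with an erasure eavesdropper. Sreekumar et al.\ \cite{sree} showed that under a cost constraint the usual expression with one auxiliary random variable can fall below the secrecy capacity.

\subsection{Motivations}
Two scalar Gaussian channels are always ordered, but two vector channels usually are not: Eve may see some features of an identifier better than the decoder does. The less noisy assumption also fails for simple binary pairs that allow a positive key rate. It is therefore useful to know how far the simplified regions of \cite{yyo} remain valid.

Two specific problems were posed in that paper. Its Remark~2 asks whether one auxiliary random variable can characterize the capacity region for more capable ACs, and its conclusion asks for the vector Gaussian case. A negative answer to the first requires more than a counterexample to one expression, because a different expression with one auxiliary random variable might still be correct.

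\subsection{Summary of Contributions}
\begin{itemize}
\item We extend the main theorem of \cite{yyo} to a necessary and sufficient condition on a class of finite systems that we call flat (Theorem~\ref{th:flat}). This class contains all less noisy systems and all systems with a binary enrollment measurement. In it, the simplified region is tight as soon as it contains the maximum key rate.
\item We remove the ordering assumption altogether for vector Gaussian systems with nonsingular authentication noise, and give both capacity regions in closed form (Theorem~\ref{th:gauss}). This contains the Gaussian regions of \cite{yyoo,yyo} and adds the privacy-leakage rate to the trade-off of \cite{wo}.
\item For finite alphabets, we show that the less noisy assumption cannot be weakened as a condition on the AC alone (Theorem~\ref{th:nec}).
\item For the class of more capable ACs, in either direction, we rule out every characterization by entropies that involve a single auxiliary random variable generated from the enrollment measurement (Theorem~\ref{th:mc}).
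\end{itemize}
The finite-alphabet proofs use the concave-envelope view of auxiliary random variables \cite{vd,nair,ou}. The Gaussian proof uses the doubling argument of Geng and Nair \cite{gn}, channel enhancement \cite{wss,blps}, and channel upgrading \cite{tv}.

\subsection{Modeling Assumptions}
Sources and channels are memoryless and known to all parties. Eve is passive. The enrollment and authentication measurements are conditionally independent given the identifier. Alphabets are finite, except for the Gaussian systems of Theorem~\ref{th:gauss}.

\subsection{Notation and Organization}
Logarithms are natural, $H_b$ is the binary entropy function, and $p*q=p(1-q)+(1-p)q$. We write $x^+=\max\{x,0\}$, $\Id$ for the identity matrix, and $\preceq$ for the positive semidefinite order. For a continuous function $g$ on a probability simplex, $\hat g$ is its upper concave envelope. The envelope is continuous, and $\hat g(\pi)$ is the largest average of $g$ over finite mixtures with mean $\pi$. BSC and BEC stand for binary symmetric and binary erasure channel.

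Section~\ref{s:model} gives the models and the known regions, Section~\ref{s:main} the results, and Section~\ref{s:ex} examples. Section~\ref{s:con} concludes. The proofs are in the appendices.

\section{System Models and Problem Formulations}\label{s:model}
\subsection{System Models}
A \emph{system} is a joint distribution $P_XP_{\tX|X}P_{YZ|X}$, and $(\tX^n,X^n,Y^n,Z^n)$ consists of $n$ independent samples from it. The identifier is $X^n$. The encoder sees $\tX^n$, the decoder sees $Y^n$, and Eve sees $Z^n$. The key $S$ and the helper data $J$ take $M_S$ and $M_J$ values, respectively. In the GS model, $(J,S)$ is a function of $\tX^n$. In the CS model, $S$ is uniform and independent of the samples, and $J$ is a function of $(\tX^n,S)$. In both, the estimate $\widehat S$ is a function of $(Y^n,J)$.

\subsection{Problem Formulations for the GS and CS Models}
\begin{Definition}\label{d:ach}
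A tuple $(R_S,R_J,R_L)\in\mathbb{R}_+^3$ is achievable if, for every $\delta>0$ and all large $n$, some encoder and decoder satisfy
\begin{gather*}
\Pr\{\widehat S\ne S\}\le\delta,\qquad H(S)+n\delta\ge\log M_S\ge n(R_S-\delta),\qquad \log M_J\le n(R_J+\delta),\\
I(S;J,Z^n)\le\delta,\qquad I(X^n;J,Z^n)\le n(R_L+\delta).
\end{gather*}
The closures of the sets of achievable tuples in the two models are the capacity regions $\RG$ and $\RC$.
\end{Definition}

\subsection{The Known Capacity Regions}
Call a pair $(V,U)$ \emph{admissible} if $V-U-\tX-X-(Y,Z)$ is a Markov chain, and call $U$ admissible if this holds with $V$ constant. For finite systems, $U$ and $V$ are finite-valued. For Gaussian systems, they take values in Polish spaces and we require $I(\tX;U)<\infty$. Put $\Delta(U)=I(Y;U)-I(Z;U)$ and
\begin{equation}
r_S=\Delta(U)-\Delta(V),\qquad r_J=I(\tX;U|Y),\qquad r_L=I(X;U|Y)+\Delta(V).
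\end{equation}
The Markov chain gives $r_S=I(Y;U|V)-I(Z;U|V)$ and
\begin{equation}\label{e:rl}
r_L=I(X;U|Z)-r_S=I(X;V|Z)+I(X;U|V,Y)\ge0.
\end{equation}

\begin{Theorem}[G\"unl\"u et al.\ {\cite[Theorems 3 and 4]{gksc}}, in the form of {\cite[Theorem 1]{yyo}}]\label{th:two}
For a finite system, $\RG$ is the union over admissible pairs of the tuples in $\mathbb{R}_+^3$ with
\[
R_S\le r_S,\qquad R_J\ge r_J,\qquad R_L\ge r_L+I(X;Z).
\]
The region $\RC$ is obtained on replacing the second constraint by $R_J\ge r_J+r_S$.
\end{Theorem}

In \cite{gksc} the secrecy leakage is divided by $n$. This does not affect the regions, since the conversion to strong secrecy in \cite{mw} adds helper data of arbitrarily small rate.

Let $\AG$ and $\AC$ be the unions in Theorem~\ref{th:two} with $V$ constant. Thus
\begin{equation}\label{e:AG}
\AG=\bigcup_{U}\big\{(R_S,R_J,R_L)\in\mathbb{R}_+^3:\ R_S\le\Delta(U),\ R_J\ge I(\tX;U|Y),\ R_L\ge I(X;U|Y)+I(X;Z)\big\},
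\end{equation}
and $\AC$ has $R_J\ge I(\tX;U|Z)$ as its second constraint. These are the regions $\mathcal{A}_3$ and $\mathcal{A}_4$ of \cite{yyo}.

Recall that $P_{Y|X}$ is \emph{less noisy} than $P_{Z|X}$ if $I(W;Y)\ge I(W;Z)$ for every $P_{WX}$ with $W-X-(Y,Z)$. It is \emph{more capable} if $I(X;Y)\ge I(X;Z)$ for every input distribution.

\begin{Theorem}[Yachongka et al.\ {\cite[Theorem 3]{yyo}}]\label{th:yyo}
If one marginal of a finite AC is less noisy than the other, then $\RG=\AG$ and $\RC=\AC$. If Eve's channel is the less noisy one, then $R_S=0$ throughout both regions.
\end{Theorem}

\section{Statement of Main Results}\label{s:main}
Consider first a finite system. Delete symbols of probability zero, so that $\pi_0=P_{\tX}$ has full support. Keep the channels $P_{Y|\tX}$ and $P_{Z|\tX}$ fixed, and for a distribution $\pi$ on $\tilde{\mathcal X}$ define
\begin{equation}
g(\pi)=H(\pi P_{Z|\tX})-H(\pi P_{Y|\tX}),\qquad k(\pi)=\hat g(\pi)-g(\pi)\ge0,
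\end{equation}
where $\pi P$ is the output distribution of the channel $P$ for the input $\pi$.

\begin{Definition}\label{d:flat}
Let $\Omega$ be the connected component of $\{\pi:k(\pi)>0\}$ that contains $\pi_0$, with $\Omega=\emptyset$ if $k(\pi_0)=0$. The system is \emph{flat} if $\hat g$ agrees with an affine function on $\Omega$.
\end{Definition}

\begin{Theorem}\label{th:flat}
For a flat finite system, the following are equivalent.
\begin{enumerate}
\item[(a)] $\RG=\AG$.
\item[(b)] $\RC=\AC$.
\item[(c)] The largest secret-key rates in $\RG$ and $\AG$ are equal.
\item[(d)] Some affine function $\ell$ satisfies $\ell\ge k$ on the simplex and $\ell(\pi_0)=k(\pi_0)$.
\end{enumerate}
A system is flat whenever $\tX$ is binary, or $P_{Y|\tX}$ is more capable than $P_{Z|\tX}$, or $k(\pi_0)=0$.
\end{Theorem}

The proof is in Appendix~\ref{a:flat}.

\begin{Remark}
Theorem~\ref{th:flat} contains Theorem~\ref{th:yyo}. If the main channel is less noisy, then $g$ is convex \cite{vd}, so $\hat g$ is affine and $k$ is concave. If Eve's channel is less noisy, then $g$ is concave and $k\equiv0$. In both cases the system is flat and (d) holds. Corollary~\ref{c:bin} below shows that the extension is strict. For binary $\tX$, condition (d) concerns a function of one real variable, whatever the alphabets of $X$, $Y$, and $Z$.
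\end{Remark}

We turn to Gaussian systems. Let $(\tX,X)$ be zero-mean jointly Gaussian vectors, where $\tX$ has a nonsingular covariance matrix. The case $\tX=X$ is allowed. Let
\begin{equation}\label{e:gm}
Y=B_YX+N_Y,\qquad Z=B_ZX+N_Z .
\end{equation}
Here $B_Y$ and $B_Z$ are arbitrary matrices, $(N_Y,N_Z)$ is zero-mean Gaussian and independent of $(\tX,X)$, and each of $N_Y$ and $N_Z$ has a nonsingular covariance matrix. The four vectors may have different dimensions. Write
\[
\Sigma_X=\cov(\tX|X),\qquad \Sigma_Y=\cov(\tX|Y),\qquad \Sigma_Z=\cov(\tX|Z).
\]
Then $\Sigma_Y$ and $\Sigma_Z$ are positive definite and $\Sigma_X\preceq\Sigma_Y$. The matrix $\Sigma_Z-\Sigma_Y$ may be indefinite.

\begin{Theorem}\label{th:gauss}
Every Gaussian system of the form \eqref{e:gm} satisfies $\RG=\AG$ and $\RC=\AC$, and a jointly Gaussian $U$ suffices. Explicitly, $\RG$ is the union over symmetric matrices $0\preceq Q\prec\Sigma_Y^{-1}$ of the tuples in $\mathbb{R}_+^3$ with
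\begin{align}
R_S&\le\tfrac12\log\det\big(\Id+(\Sigma_Z-\Sigma_Y)Q\big),\label{e:gs}\\
R_J&\ge-\tfrac12\log\det\big(\Id-\Sigma_YQ\big),\label{e:gj}\\
R_L&\ge I(X;Z)-\tfrac12\log\det\big(\Id-(\Sigma_Y-\Sigma_X)Q\big).\label{e:gl}
\end{align}
The region $\RC$ is obtained by adding $R_S$ to the right-hand side of \eqref{e:gj}. The rank of $Q$ need not exceed the number of positive eigenvalues of $\Sigma_Z-\Sigma_Y$. Moreover, the regions do not change if the right-hand side of \eqref{e:gs} is replaced by the concave function
\begin{equation}
\psi(Q)=\tfrac12\sum_i\log(1+\sigma_i^+),
\end{equation}
where the $\sigma_i$ are the eigenvalues of $Q^{1/2}(\Sigma_Z-\Sigma_Y)Q^{1/2}$.
\end{Theorem}

The proof is in Appendix~\ref{a:gauss}. The right-hand sides of \eqref{e:gj} and \eqref{e:gl} are convex in $Q$. Hence the largest key rate under given storage and privacy constraints is the value of a convex program.

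Theorems~\ref{th:flat} and \ref{th:gauss} use properties of the source as well as of the AC. For finite alphabets this is unavoidable.

\begin{Theorem}\label{th:nec}
Fix a finite AC. The equality $\RG=\AG$ holds for every $P_X$ and every finite EC if and only if one marginal of the AC is less noisy than the other. If neither is, then there are a source and an EC with binary output for which $\RG$ contains a positive key rate and $\AG$ does not. The same statements hold for the CS model.
\end{Theorem}

The proof is in Appendix~\ref{a:nec}. Theorem~\ref{th:nec} concerns the particular expression \eqref{e:AG}. To address all expressions at once, let $\mathbf h(U)\in\mathbb{R}^{31}$ list the joint entropies of the nonempty subcollections of $(U,\tX,X,Y,Z)$.

\begin{Definition}\label{d:one}
A class of finite systems has a \emph{characterization with one auxiliary random variable}, in the GS or CS model, if there is a map $\Gamma$ from $\mathbb{R}^{31}$ to subsets of $\mathbb{R}_+^3$ with the following property. For every system in the class, the capacity region is the closed convex hull of $\bigcup_U\Gamma(\mathbf h(U))$, where $U$ ranges over the admissible variables.
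\end{Definition}

No regularity is required of $\Gamma$. The definition allows any number of linear or nonlinear constraints on entropies and conditional mutual informations, case distinctions, and side conditions such as $I(Y;U)\le I(Z;U)$. It covers the regions $\mathcal{A}_1,\dots,\mathcal{A}_5$ of \cite{yyo}. It also covers the region obtained from Theorem~\ref{th:two} by fixing $U=\tX$ and varying $V$.

\begin{Theorem}\label{th:mc}
Neither of the following classes has a characterization with one auxiliary random variable, in either model:
\begin{enumerate}
\item[(a)] the finite systems in which $P_{Y|X}$ is more capable than $P_{Z|X}$;
\item[(b)] the finite systems in which $P_{Z|X}$ is more capable than $P_{Y|X}$.
\end{enumerate}
Statement (b) remains true if the class is restricted to $\tX=X$.
\end{Theorem}

The proof is in Appendix~\ref{a:mc}. In the sense of Definition~\ref{d:one}, this answers the question in \cite[Remark 2]{yyo} negatively. The proof shows that such a formula cannot even decide whether a positive key rate is achievable.

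\section{Examples}\label{s:ex}
\subsection{Binary Sources}
\begin{Corollary}\label{c:bin}
Let $X$ be a uniform bit and let the EC be a BSC with crossover probability $p\in[0,1/2)$. Let $\epsilon\in[0,1/2)$ and $q\in[0,1]$.
\begin{enumerate}
\item[(a)] Suppose the main channel is a BSC with crossover probability $\epsilon$ and Eve's channel is a BEC with erasure probability $q$. Then $\RG=\AG$, and this region is the union over $\beta\in[0,1/2]$ of the tuples in $\mathbb{R}^3_+$ with
\begin{align*}
R_S&\le q\log2+(1-q)H_b(\beta*p)-H_b(\beta*p*\epsilon),\\
R_J&\ge H_b(\beta*p*\epsilon)-H_b(\beta),\\
R_L&\ge(1-q)\log2+H_b(\beta*p*\epsilon)-H_b(\beta*p).
\end{align*}
For $\RC$, add $R_S$ to the bound on $R_J$.
\item[(b)] If the two channels are interchanged, then $\RG\ne\AG$ exactly when
\[
0<q-4\epsilon(1-\epsilon)<q(1-2p)^2(1-2\epsilon)^2 .
\]
\end{enumerate}
\end{Corollary}

The proof is in Appendix~\ref{a:bin}. In (a), a positive key rate is achievable exactly when $q>4\epsilon(1-\epsilon)$. If also $\epsilon>0$ and $q<1$, neither channel is less noisy than the other, so Theorem~\ref{th:yyo} does not apply. Part (a) parallels the wiretap result of \cite{ou}.

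\subsection{Vector Gaussian Sources}
Take scalar variables of unit variance, and let $\rho_1,\rho_2,\rho_3$ be the correlations of $\tX,Y,Z$ with $X$. The substitution $Q=(1-\alpha)/(\alpha\rho_1^2\rho_2^2+1-\rho_1^2\rho_2^2)$, $\alpha\in(0,1]$, turns Theorem~\ref{th:gauss} into \cite[Corollary 1]{yyo}.

For an unordered example, let $X=(X_1,X_2)\sim\mathcal N(0,\Id)$, $Y=X_1+N_Y$, and $Z=X_2+N_Z$, with noises of unit variance. Let $\tX$ be $X$ plus independent Gaussian noise with covariance $K$. Then $\Sigma_Z-\Sigma_Y=\diag(1/2,-1/2)$, so we may take $Q=vv^{\mathsf T}$. The GS region is described by
\begin{gather*}
R_S\le\tfrac12\log\Big(1+\frac{v_1^2-v_2^2}{2}\Big),\qquad
R_J\ge-\tfrac12\log\Big(1-\frac{v_1^2}{2}-v_2^2-v^{\mathsf T}Kv\Big),\\
R_L\ge\tfrac12\log2-\tfrac12\log\Big(1-\frac{v_1^2}{2}-v_2^2\Big),
\end{gather*}
where $v$ ranges over the vectors for which the storage bound is finite. Fix a small positive key rate. The privacy leakage is smallest only at $v_2=0$. If $K_{12}\ne0$, however, a small $v_2$ of suitable sign lowers the storage rate. Thus storage and privacy compete at a fixed key rate, which does not happen for scalar sources.

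\section{Conclusion}\label{s:con}
The regions of \cite{yyo} with one auxiliary random variable are tight for all Gaussian systems of the form \eqref{e:gm}. For flat finite systems, they are tight exactly when they contain the maximum key rate. Among conditions on a finite AC alone, the less noisy order is the exact one. For the more capable classes, no characterization in the sense of Definition~\ref{d:one} exists.

Two questions are not settled here. We have no simple criterion for finite systems that are not flat. Also, the proof of Theorem~\ref{th:mc}(a) uses $\tX\ne X$. When $\tX=X$ and the main channel is more capable, Theorem~\ref{th:flat} decides whether \eqref{e:AG} is tight, but we do not exclude other expressions for that subclass.

\appendices
\section{Proof of Theorem \ref{th:flat}}\label{a:flat}
\subsection{Preliminary Lemmas}
For $\mathcal B\subseteq\mathbb{R}_+^3$, let $\mathcal B^\sharp=\{(R_S,R_J+R_S,R_L):(R_S,R_J,R_L)\in\mathcal B\}$.

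\begin{Lemma}\label{l:cs}
We have $\AC=\AG^\sharp$ for finite and Gaussian systems, and $\RC=\RG^\sharp$ for finite systems.
\end{Lemma}
\begin{proof}
The inclusions $\subseteq$ follow from $R_S\le r_S$. Conversely, suppose a tuple meets the GS constraints for $(V,U)$. Choose $\theta\in[0,1]$ with $\theta r_S=R_S$. With probability $1-\theta$, independently of everything else, replace both $V$ and $U$ by a new erasure symbol; a constant $V$ is left constant. This multiplies $r_S,r_J,r_L$ by $\theta$. Since $r_J,r_L\ge0$, the new pair meets the CS constraints for $(R_S,R_J+R_S,R_L)$.
\end{proof}

\begin{Lemma}\label{l:dom}
Let $(V,U)$ be admissible. If $U'$ is generated from $U$ alone and $\Delta(U')\ge r_S$, then $I(\tX;U'|Y)\le r_J$ and $I(X;U'|Y)\le r_L$.
\end{Lemma}
\begin{proof}
The first bound is data processing. For the second, data processing and \eqref{e:rl} give
$I(X;U'|Y)=I(X;U'|Z)-\Delta(U')\le I(X;U|Z)-r_S=r_L$.
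\end{proof}

For a finite system, write $\pi_U=P_{\tX|U}(\cdot|U)$. Every finite mixture with mean $\pi_0$ is the law of some $\pi_U$, and
\begin{equation}\label{e:delta}
\Delta(U)=\E g(\pi_U)-g(\pi_0).
\end{equation}
For an admissible pair, $\E[\pi_U|V]=\pi_V$, and hence $\E\hat g(\pi_U)\le\E\hat g(\pi_V)$. Writing $g=\hat g-k$, we obtain
\begin{equation}\label{e:key}
r_S\le\E k(\pi_V)-\E k(\pi_U).
\end{equation}

\begin{Lemma}\label{l:max}
For a finite system, the largest key rate is $k(\pi_0)$ in $\AG$ and $\AC$, and $\hat k(\pi_0)$ in $\RG$ and $\RC$. The latter is positive if and only if $g$ is not concave.
\end{Lemma}
\begin{proof}
The first claim follows from \eqref{e:delta}. By \eqref{e:key}, $r_S\le\hat k(\pi_0)$. For equality, choose $V$ with $\E k(\pi_V)=\hat k(\pi_0)$. Then refine $V$ to $U$ by splitting each $\pi_v$ into a mixture that attains $\hat g(\pi_v)$. Finally, $\hat k$ is concave and nonnegative, so it vanishes at the interior point $\pi_0$ if and only if $k\equiv0$.
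\end{proof}

\subsection{The Equivalences}
Lemma~\ref{l:cs} shows that (a) and (b) are equivalent, and (a) clearly implies (c). If (c) holds, then $\hat k(\pi_0)=k(\pi_0)$ by Lemma~\ref{l:max}. A supporting hyperplane of $\hat k$ at $\pi_0$ gives (d).

Assume (d), and let $(V,U)$ be admissible. Since $\E k(\pi_V)\le\ell(\pi_0)=k(\pi_0)$, inequality \eqref{e:key} gives
\begin{equation}\label{e:key2}
r_S\le k(\pi_0)-\E k(\pi_U).
\end{equation}
By Theorem~\ref{th:two} and Lemma~\ref{l:dom}, it suffices to generate $U'$ from $U$ with $\Delta(U')\ge r_S$. If $k(\pi_0)=0$, a constant $U'$ does this.

Suppose $k(\pi_0)>0$. The set $\Omega$ is open relative to the simplex, and $k$ vanishes on its relative boundary $\partial\Omega$. Let $u$ be a symbol with $\pi_u\notin\overline\Omega$. Replace $U$ by the fixed symbol $u$ with probability $\theta$, independently of everything else. The other symbols keep their posteriors, and their probabilities are multiplied by $1-\theta$. The posterior of $u$ becomes
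\[
\frac{(1-\theta)P_U(u)\pi_u+\theta\pi_0}{(1-\theta)P_U(u)+\theta}.
\]
This moves continuously from $\pi_u$ to $\pi_0\in\Omega$, so it lies on $\partial\Omega$ for some $\theta\in(0,1)$. With that $\theta$, the average of $k$ does not increase, and one fewer posterior lies outside $\overline\Omega$.

After finitely many such steps we obtain $U'$, generated from $U$, with $\pi_{U'}\in\overline\Omega$ and $\E k(\pi_{U'})\le\E k(\pi_U)$. By flatness and continuity, $\hat g$ agrees with an affine function on $\overline\Omega$, so $\E\hat g(\pi_{U'})=\hat g(\pi_0)$. From \eqref{e:delta} and \eqref{e:key2},
\[
\Delta(U')=k(\pi_0)-\E k(\pi_{U'})\ge r_S .
\]
This proves (a).

It remains to check the three sufficient conditions for flatness. If $k(\pi_0)=0$, there is nothing to check. If $\tX$ is binary, then $\Omega$ is an interval on which $\hat g>g$, and a concave envelope is affine on any such interval. Finally, let $m$ be the affine function that equals $g$ at the vertices of the simplex. Then $m(\pi)-g(\pi)$ is $I(\tX;Y)-I(\tX;Z)$ evaluated at the input $\pi$. The more capable condition therefore gives $g\le m$, and so $\hat g=m$. \qed

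\section{Proof of Theorem \ref{th:gauss}}\label{a:gauss}
Let $\mathcal G$ be the union defined by \eqref{e:gs}--\eqref{e:gl}, and let $D=\Sigma_Z-\Sigma_Y$. We prove $\mathcal G\subseteq\AG\subseteq\RG\subseteq\mathcal G$ and $\mathcal G^\sharp\subseteq\AC\subseteq\RC\subseteq\mathcal G^\sharp$.

\subsection{Gaussian Test Channels}
A \emph{Gaussian test channel} is $G=A\tX+N$, where $A$ is a matrix and $N\sim\mathcal N(0,\Id)$ is independent of the system. Associate with it
\[
Q=A^{\mathsf T}(\Id+A\Sigma_YA^{\mathsf T})^{-1}A .
\]
With $M=\Sigma_Y^{1/2}A^{\mathsf T}A\Sigma_Y^{1/2}$, we have $\Sigma_Y^{1/2}Q\Sigma_Y^{1/2}=M(\Id+M)^{-1}$. Hence $Q$ ranges over exactly the matrices $0\preceq Q\prec\Sigma_Y^{-1}$. For any $\Sigma\succeq0$, Sylvester's determinant identity gives
\[
\frac{\det(\Id+A\Sigma A^{\mathsf T})}{\det(\Id+A\Sigma_YA^{\mathsf T})}=\det\big(\Id+(\Sigma-\Sigma_Y)Q\big).
\]
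Taking $\Sigma=\Sigma_Z$, $0$, and $\Sigma_X$ shows that the right-hand sides of \eqref{e:gs}--\eqref{e:gl} are $\Delta(G)$, $I(\tX;G|Y)$, and $I(X;Z)+I(X;G|Y)$. Thus $\mathcal G\subseteq\AG$.

If a tuple in $\mathbb{R}_+^3$ satisfies these constraints, then replacing $Q$ by $\theta Q$ for a suitable $\theta\in[0,1]$ makes \eqref{e:gs} an equality and preserves \eqref{e:gj} and \eqref{e:gl}. So $\mathcal G^\sharp\subseteq\AC$, again with Gaussian test channels.

The next lemma removes $V$ when $U$ is Gaussian. The bound on $-\Delta(V)$ in its proof is the enhancement bound for Gaussian wiretap channels; see \cite{blps}.

\begin{Lemma}\label{l:plus}
Every Gaussian test channel $G$ has a linear function $G_+$ such that $\Delta(G_+)=\psi(Q)$ and
\[
\Delta(G)-\Delta(V)\le\Delta(G_+)\quad\text{for every admissible pair }(V,G).
\]
The variable $G_+$ is either constant or an invertible linear image of a Gaussian test channel. Its dimension is at most the number of positive eigenvalues of $D$.
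\end{Lemma}
\begin{proof}
Apply an invertible linear map to $G$ so that $\cov(G|Y)=\Id$ and $\cov(G|Z)=\diag(\kappa_i)$, with $\kappa_i>0$. The numbers $\kappa_i-1$ are the eigenvalues of $(\Id+A\Sigma_YA^{\mathsf T})^{-1}ADA^{\mathsf T}$. Their nonzero values are therefore the nonzero eigenvalues of $DQ$, that is, the nonzero $\sigma_i$. Let $G_+$ consist of the coordinates with $\kappa_i>1$. Then
\[
\Delta(G)=\tfrac12\sum_i\log\kappa_i,\qquad \Delta(G_+)=\tfrac12\sum_{\kappa_i>1}\log\kappa_i=\psi(Q).
\]
The dimension bound holds because $Q^{1/2}DQ^{1/2}$ has no more positive eigenvalues than $D$.

Let $\Lambda=\diag\big(\sqrt{(1/\kappa_i-1)^+}\big)$ and $\bar Y=(Y,\Lambda G+N')$, where $N'$ is an independent standard Gaussian vector. Then
\[
\cov(G|\bar Y)=\diag(\min\{1,\kappa_i\})\preceq\cov(G|Z).
\]
Through a sufficient statistic, a jointly Gaussian observation $W$ of $G$ is equivalent to observing $M_W^{1/2}G$ in standard Gaussian noise, where $M_W=\cov(G|W)^{-1}-\cov(G)^{-1}$. Since $M_{\bar Y}\succeq M_Z$, the channel $P_{Z|G}$ is stochastically degraded with respect to $P_{\bar Y|G}$. Using $V-G-(\bar Y,Z)$, we get
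\[
-\Delta(V)\le I(V;\bar Y)-I(V;Y)=I(V;\bar Y|Y)\le I(G;\bar Y|Y)=-\tfrac12\sum_{\kappa_i\le1}\log\kappa_i .
\]
Adding $\Delta(G)$ completes the proof.
\end{proof}

Passing from $G$ to $G_+$ raises the key bound to $\psi(Q)$. By data processing it does not raise the other two bounds. Hence $\mathcal G$ is unchanged by the rank restriction in the theorem, or by the use of $\psi$ in \eqref{e:gs}.

For $Q\succ0$ we have
\[
\psi(Q)=\min\big\{\tfrac12\log\det(\Id+D'Q):\ D'\succeq0,\ D'\succeq D\big\}.
\]
Indeed, monotonicity of eigenvalues shows that every term is at least $\psi(Q)$. Equality holds when $Q^{1/2}D'Q^{1/2}$ is the positive part of $Q^{1/2}DQ^{1/2}$. Each term is concave in $Q$, so $\psi$ is concave, and by continuity this extends to $Q\succeq0$.

The right-hand sides of \eqref{e:gj} and \eqref{e:gl} are convex, because $\Sigma_Y$ and $\Sigma_Y-\Sigma_X$ are positive semidefinite. Also, a bound on $R_J$ confines $Q$ to a compact subset of its domain. Therefore the set
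\[
\mathcal G^\downarrow=\{(R_S-s,R_J,R_L):(R_S,R_J,R_L)\in\mathcal G,\ s\ge0\}
\]
is closed and convex, and $\mathcal G=\mathcal G^\downarrow\cap\{R_S\ge0\}$.

\subsection{An Extremal Inequality}
Fix $\lambda_S,\lambda_J,\lambda_L>0$ and put $\Phi(V,U)=\lambda_Sr_S-\lambda_Jr_J-\lambda_Lr_L$. Let $\Phi^*$ be its supremum over admissible pairs. It is finite, since $r_S\le I(\tX;Y)<\infty$ and $r_J,r_L\ge0$.

The next lemma uses the standard identification of auxiliary random variables from \cite{ck}; see also \cite{lcv}. We keep track of the remainder term.

\begin{Lemma}\label{l:tens}
Let $(V,U)$ be admissible for the product of two independent Gaussian systems, indexed by $1$ and $2$. Put $U_1=(U,Y_2)$, $V_1=(V,Y_2)$, $U_2=(U,Z_1)$, and $V_2=(V,Z_1)$. Then $(V_i,U_i)$ is admissible for system $i$, and
\[
\Phi(V,U)\le\Phi_1(V_1,U_1)+\Phi_2(V_2,U_2)-\lambda_JI(\tX_1;\tX_2|U,Z_1,Y_2).
\]
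Consequently, $\Phi\le n\Phi^*$ for $n$ independent copies of one system.
\end{Lemma}
\begin{proof}
The Markov chains hold because each $(X_i,Y_i,Z_i)$ is generated from $\tX_i$ alone, and $V$ from $U$ alone. Adding and subtracting $I(U;Z_1,Y_2)$, and using independence, gives $\Delta(U)=\Delta_1(U_1)+\Delta_2(U_2)$. The same identity holds for $V$.

Let $W$ stand for either $\tX$ or $X$. Then
\begin{align*}
I(W_1,W_2;U|Y_1,Y_2)
&\overset{\rm(a)}=I(W_1;U,Y_2|Y_1)+I(W_2;U,W_1,Y_1|Y_2)\\
&\overset{\rm(b)}=I(W_1;U_1|Y_1)+I(W_2;U,W_1,Z_1|Y_2)\\
&=I(W_1;U_1|Y_1)+I(W_2;U_2|Y_2)+I(W_1;W_2|U,Z_1,Y_2),
\end{align*}
where (a) uses the chain rule and the independence of the systems, and (b) holds because $(Y_1,Z_1)$ is independent of $(U,W_2,Y_2)$ given $W_1$. In particular, $I(\tX_i;U_i)<\infty$. Combining these identities and dropping the remainder for $W=X$ proves the inequality. The last claim follows by induction.
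\end{proof}

\begin{Lemma}\label{l:ext}
The supremum $\Phi^*$ is attained with $V$ constant and $U$ a Gaussian test channel.
\end{Lemma}
\begin{proof}
\emph{Existence of a maximizer.} Expand
\begin{align}
\Phi={}&(\lambda_S+\lambda_J+\lambda_L)I(Y;U)+(\lambda_S+\lambda_L)I(Z;V)\nonumber\\
&-\lambda_SI(Z;U)-\lambda_JI(\tX;U)-\lambda_LI(X;U)-(\lambda_S+\lambda_L)I(Y;V).\label{e:phi}
\end{align}
Take a maximizing sequence $(V_m,U_m)$. Along it, $I(\tX;U_m)$ is bounded. Replace $U_m$ and $V_m$ by the posteriors $\mu_m=P_{\tX|U_m}$ and $\nu_m=P_{\tX|V_m}$. These are sufficient statistics, so no term in \eqref{e:phi} changes. They take values in the Polish space of probability measures with the weak topology, and they satisfy
\begin{equation}\label{e:post}
P_{\tX|\nu_m,\mu_m}=\mu_m,\qquad P_{\tX|\nu_m}=\nu_m .
\end{equation}

Both random measures have the fixed mean $P_{\tX}$, so their laws are tight. Along a subsequence, $(\nu_m,\mu_m,\tX)$ converges in distribution to some $(\nu,\mu,\tX)$. The first relation in \eqref{e:post} says that
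\[
\E[a(\nu_m,\mu_m)b(\tX)]=\E\Big[a(\nu_m,\mu_m)\int b\,d\mu_m\Big]
\]
for all bounded continuous $a$ and $b$. It therefore passes to the limit, and so does the second. In particular, $\nu-\mu-\tX$ is a Markov chain. Generate $(X,Y,Z)$ as a linear function of $\tX$ plus independent Gaussian noise. Then the full joint laws converge as well.

Mutual information is lower semicontinuous under weak convergence. This handles the negative terms of \eqref{e:phi} and shows that $I(\tX;\mu)<\infty$. For the first positive term, write
\[
I(Y;\mu_m)=I(Y;\tX)-\E\,\iota(\mu_m),
\]
where $\iota(\pi)$ is the mutual information across $P_{Y|\tX}$ with input law $\pi$. The function $\iota$ is nonnegative and lower semicontinuous. The portmanteau theorem gives $\limsup_m I(Y;\mu_m)\le I(Y;\mu)$. The term $I(Z;\nu_m)$ is treated in the same way. Hence $(\nu,\mu)$ is admissible and attains $\Phi^*$.

\emph{Doubling.} We follow the method of \cite{gn}. Let $(V,U)$ be a maximizer. Take two independent copies, indexed by $a$ and $b$, of the system together with this pair. With $\mathbf U=(U_a,U_b)$ and $\mathbf V=(V_a,V_b)$, we have $\Phi(\mathbf V,\mathbf U)=2\Phi^*$. For each $W\in\{\tX,X,Y,Z\}$, set
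\[
W_1=(W_a+W_b)/\sqrt2,\qquad W_2=(W_a-W_b)/\sqrt2 .
\]
These variables again form two independent copies of the system, and the rotation does not change $\Phi(\mathbf V,\mathbf U)$. Lemma~\ref{l:tens} forces $I(\tX_1;\tX_2|\mathbf U,Z_1,Y_2)=0$.

The conditional law of $(\tX_1,\tX_2)$ given $(\mathbf U,Z_1,Y_2)=(\mathbf u,z,y)$ is its law given $\mathbf U=\mathbf u$, reweighted by $p_{Z|\tX}(z|\tilde x_1)\,p_{Y|\tX}(y|\tilde x_2)$. Both densities are strictly positive, because the noises are nonsingular. Undoing this reweighting preserves the product form. So $\tX_1$ and $\tX_2$ are independent given $\mathbf U$, as are $\tX_a$ and $\tX_b$.

The Kac--Bernstein theorem \cite{klr} states that two independent real random variables whose sum and difference are independent are Gaussian, possibly degenerate, with the same variance. Apply it to every linear functional of $\tX_a$ and $\tX_b$ under the conditional law. For almost every $(u_a,u_b)$, the laws $P_{\tX|U=u_a}$ and $P_{\tX|U=u_b}$ are then Gaussian with the same covariance. Since $U_a$ and $U_b$ are independent, that covariance is almost surely constant.

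\emph{Removal of $V$.} Put $G=\E[\tX|U]$. We have shown that $\tX-G$ is Gaussian and independent of $(V,U)$. Dividing characteristic functions shows that $G$ is Gaussian, so $(G,\tX)$ is jointly Gaussian. The pair $(V,G)$ is admissible and has the value $\Phi^*$.

If $G$ is constant, then $\Phi^*=0$, which is attained by $A=0$. Otherwise, discard linearly dependent coordinates of $G$. Since $I(\tX;G)<\infty$, the matrix $\cov(G|\tX)$ is then nonsingular, and an invertible linear map makes $G$ a Gaussian test channel. By Lemmas~\ref{l:plus} and \ref{l:dom}, the variable $G_+$ with constant $V$ has value at least $\Phi^*$.
\end{proof}

\subsection{Converse Part}
Let $(R_S,R_J,R_L)$ be achievable in either model, and take a code as in Definition~\ref{d:ach} with $\delta\le1/2$. The pair $V=J$, $U=(J,S)$ is admissible for $n$ copies of the system. By Fano's inequality,
\[
F:=H(S|J,Y^n)\le\log2+\delta\log M_S .
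\]
For this pair,
\begin{align*}
r_S&=H(S|J,Z^n)-F\ge\log M_S-(n+1)\delta-F,\\
r_J&=H(J,S|Y^n)-H(J,S|\tX^n)\le\log M_J+F-H(S|\tX^n),\\
r_L+nI(X;Z)&=I(X^n;J,Z^n)+I(X^n;S|J,Y^n)\le n(R_L+\delta)+F,
\end{align*}
where the last line uses \eqref{e:rl}. Since $r_S\le nI(\tX;Y)$, the first line gives $\log M_S\le Cn$ with $C$ independent of $n$ and $\delta$. Thus $F\le\log2+Cn\delta$. In the CS model, $H(S|\tX^n)=\log M_S\ge n(R_S-\delta)$.

Let $R_J'=R_J$ in the GS model and $R'_J=R_J-R_S$ in the CS model. Apply Lemma~\ref{l:tens}, divide by $n$, and let $n\to\infty$ and then $\delta\to0$. This gives
\begin{equation}\label{e:supp}
\lambda_SR_S-\lambda_JR'_J-\lambda_L\big(R_L-I(X;Z)\big)\le\Phi^*
\end{equation}
for all positive weights. By Lemma~\ref{l:ext}, $\Phi^*$ is the value of the same affine functional at a point of $\mathcal G^\downarrow$.

Suppose $(R_S,R'_J,R_L)\notin\mathcal G^\downarrow$. This set is closed and convex, and it is stable under decreasing $R_S$ and increasing $R_J$ or $R_L$. Hence a functional of the form in \eqref{e:supp}, with nonnegative weights, separates the point from it strictly. On $\mathcal G^\downarrow$, $R_S$ is bounded above and $R_J,R_L$ are bounded below. The separation therefore persists when a small positive number is added to every weight, which contradicts \eqref{e:supp}. Thus $\RG\subseteq\mathcal G$ and $\RC\subseteq\mathcal G^\sharp$.

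\subsection{Achievability Proof}
We reduce to Theorem~\ref{th:two}. Quantizing $Z$ or $X$ would weaken the secrecy and privacy requirements, so we replace them by finite variables that are more informative. This is channel upgrading in the spirit of \cite{tv}.

\begin{Lemma}\label{l:up}
Let $T$ be finite, let $W$ be a random vector, and let $\eta>0$. A finite $\check W$ can be generated from $(T,W)$ so that $T-\check W-W$ and $I(T;\check W|W)\le\eta$.
\end{Lemma}
\begin{proof}
Triangulate the simplex of distributions of $T$ so that the entropy varies by at most $\eta$ on each cell. Write $P_{T|W=w}=\sum_j\beta_j(w)\pi_j$ in the barycentric coordinates of its cell, where the $\pi_j$ are the vertices. Set $\Pr\{\check W=j,T=t|W=w\}=\beta_j(w)\pi_j(t)$. This preserves the law of $(T,W)$. The law of $T$ given $(\check W,W)=(j,w)$ is $\pi_j$, which gives both claims.
\end{proof}

Fix an admissible $U$. The quantities $I(U;W)$ for $W\in\{\tX,X,Y,Z\}$ change arbitrarily little when $U$ is finely quantized. Once $U$ is finite, round the vector $P_{U|\tX}(\cdot|\tX)$ to a fine finite grid in the simplex, call the result $T$, and draw the auxiliary variable from the distribution $T$. The old and new variables can be coupled to agree with probability arbitrarily close to one. By Fano's inequality, the four quantities again change arbitrarily little.

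The capacity regions are closed, and a tuple with $R_S=0$ and $R_L\ge I(X;Z)$ needs no code. We may therefore assume that $U$ is finite, that it is generated from a finite function $T$ of $\tX$, and that $\Delta(U)>0$.

Fix $0<\eta<\Delta(U)/2$. Let $\check Y$ be a finite function of $Y$ with $I(U;\check Y)\ge I(U;Y)-\eta$. Apply Lemma~\ref{l:up} with $W=Z$ to get $\check Z$, and then with $W=(X,Y,Z,\check Z)$ to get $\check X$. Then $U-T-\check X-(\check Y,\check Z)$ is a Markov chain of finite variables. We have $I(U;T)=I(U;\tX)$, $I(U;\check Z)\le I(U;Z)+\eta$, and
\[
I(U;\check X)\le I(U;X)+I(U;\check Z|X,Y,Z)+\eta\le I(U;X)+2\eta .
\]
The last step uses $I(U;\check Z|X,Y,Z)\le I(U,T,X,Y;\check Z|Z)=I(T;\check Z|Z)$.

Apply Theorem~\ref{th:two}, with $V$ constant, to the finite system $(T,\check X,\check Y,\check Z)$. For any $R_S\in[0,\Delta(U)-2\eta]$, it gives GS codes with key rate $R_S$, storage rate $I(\tX;U|Y)+\eta$, and
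\[
I(\check X^n;J|\check Z^n)\le n\big(I(X;U|Y)+3\eta+\delta\big).
\]
By Lemma~\ref{l:cs}, there are also such CS codes, with the storage rate increased by $R_S$.

These codes use only $T^n$ and $\check Y^n$, so they can be run on the Gaussian system with the same rates and error probability. The chain $(S,J)-\check Z^n-Z^n$ gives $I(S;J,Z^n)\le I(S;J,\check Z^n)\le\delta$. Moreover, $I(X^n;J)\le I(\check X^n;J)$ and
\[
I(\check Z^n;J)-I(Z^n;J)=I(\check Z^n;J|Z^n)\le I(\check Z^n;T^n|Z^n)\le n\eta .
\]
Hence
\[
I(X^n;J,Z^n)=nI(X;Z)+I(X^n;J)-I(Z^n;J)\le nI(X;Z)+I(\check X^n;J|\check Z^n)+n\eta .
\]
Letting $\eta\to0$ proves $\AG\subseteq\RG$ and $\AC=\AG^\sharp\subseteq\RC$. \qed

\section{Proof of Theorem \ref{th:nec}}\label{a:nec}
Sufficiency is Theorem~\ref{th:yyo}. Suppose that neither channel is less noisy. Then
\[
f(\pi)=H(\pi P_{Z|X})-H(\pi P_{Y|X})
\]
is neither convex nor concave on the simplex over $\mathcal X$ \cite{vd}. We need a single line along which $f$ is neither convex nor concave. A general function, such as an indefinite quadratic form, need not have one, so the argument uses the form of $f$.

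Let $\mathcal O$ be the relative interior of the simplex and let $\mathcal T=\{v\in\mathbb{R}^{\mathcal X}:\sum_xv_x=0\}$. Regard each column of the two channel matrices as a linear form on $\mathbb{R}^{\mathcal X}$, and collect proportional columns. The second derivative of $f$ at $\pi\in\mathcal O$ in the direction $v\in\mathcal T$ is then
\begin{equation}\label{e:hess}
\omega(\pi,v)=\sum_ic_i\frac{\ell_i(v)^2}{\ell_i(\pi)},\qquad\text{where}\quad\sum_ic_i\ell_i=0 .
\end{equation}
Here $c_i\ne0$, and the linear forms $\ell_i$ are positive on $\mathcal O$ and pairwise nonproportional. The second identity holds because the columns of each channel matrix sum to the all-ones vector. By assumption, $\omega$ takes both signs.

\begin{Lemma}\label{l:line}
There are $\pi\in\mathcal O$ and $v\in\mathcal T$ such that $t\mapsto\omega(\pi+tv,v)$ takes both signs while $\pi+tv\in\mathcal O$.
\end{Lemma}
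\begin{proof}
Suppose not. We first show that $\omega(\pi,\cdot)$ is semidefinite on $\mathcal T$ for every $\pi\in\mathcal O$. By continuity, a dense set of $\pi$ suffices.

For $i\ne j$, let $E_{ij}$ be the plane spanned by $\ell_i$ and $\ell_j$. Two distinct planes intersect in dimension at most one. After excluding finitely many hyperplanes, we may thus assume that no nonzero form common to two distinct planes vanishes at $\pi$. The form
\[
d_{ij}=\ell_i/\ell_i(\pi)-\ell_j/\ell_j(\pi)\in E_{ij}
\]
is nonzero and vanishes at $\pi$. Since $\mathbb{R}^{\mathcal X}=\mathcal T\oplus\mathbb{R}\pi$, it defines a hyperplane $\{d_{ij}=0\}$ of $\mathcal T$. By the choice of $\pi$, distinct planes $E_{ij}$ give distinct hyperplanes.

Suppose $\omega(\pi,\cdot)$ is indefinite. The vectors $v\in\mathcal T$ at which it vanishes with nonzero gradient form a nonempty smooth hypersurface. Finitely many subspaces of codimension two cannot cover it. So it contains a vector $v$ that lies on at most one of the distinct hyperplanes $\{d_{ij}=0\}$.

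This $v$ is a limit of directions with $\omega(\pi,\cdot)>0$, and also of directions with $\omega(\pi,\cdot)<0$. No line carries both signs, so $\omega(\pi+tv,v)=0$ for all small $t$. With $s_i=\ell_i(v)/\ell_i(\pi)$ and $w_i=c_i\ell_i(\pi)\ne0$, this reads $\sum_iw_is_i^2/(1+ts_i)=0$. Hence $\sum_iw_is_i^r=0$ for all $r\ge2$. By \eqref{e:hess}, the same holds for $r=0$ and $r=1$. Since Vandermonde matrices with distinct nodes are invertible, every $i$ has some $j\ne i$ with $s_j=s_i$, that is, with $d_{ij}(v)=0$.

By the choice of $v$, all these pairs span the same plane $E$, which thus contains every $\ell_i$. For some number $s$, the relation $\ell(v)=s\,\ell(\pi)$ holds on a basis of $E$, and hence on all of $E$. So all $s_i$ equal $s$. The differential of $\omega(\pi,\cdot)$ at $v$ is then $2s\sum_ic_i\ell_i=0$, a contradiction. This proves semidefiniteness.

Let $\mathcal O_+$ and $\mathcal O_-$ be the sets of $\pi$ at which $\omega(\pi,\cdot)$ takes a positive value and a negative value, respectively. Both are open and nonempty. At each of their points the form is semidefinite and nonzero, so it vanishes only on a proper subspace. Choose $\pi_+\in\mathcal O_+$, and then $\pi_-\in\mathcal O_-$ with $\omega(\pi_+,\pi_--\pi_+)>0$. A small perturbation of $\pi_+$ keeps this inequality and makes $\omega(\pi_-,\pi_--\pi_+)<0$. The line through the two points carries both signs, a contradiction.
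\end{proof}

Along the line of Lemma~\ref{l:line}, $f''$ is a nonzero rational function, so its zeros are isolated. We can parametrize the line so that $f''<0$ on $[a,c)$ and $f''>0$ on $(c,b]$, for some $a<c<b$. Fix $t_0\in(a,c)$. The tangent to $f$ at $t_0$ lies above $f$ on $[a,c]$, strictly so at $c$. After moving $b$ closer to $c$, it lies above $f$ on all of $[a,b]$.

Let $\tX$ be binary, and let $P_{X|\tX=0}$ and $P_{X|\tX=1}$ be the points with parameters $a$ and $b$. Choose $P_{\tX}$ so that $P_X$ is the point with parameter $t_0$. This defines a source and an EC for which $g$ is the restriction of $f$ to $[a,b]$. The tangent shows that $k(\pi_0)=0$, while $g$ is not concave. Lemma~\ref{l:max} completes the proof in both models. \qed

\section{Proof of Theorem \ref{th:mc}}\label{a:mc}
In each class we construct a system with a positive key rate and the following property:
\begin{itemize}
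\item[($*$)] For every admissible $U$, there is a system in the same class whose largest key rate is zero and which has an admissible $U'$ with $\mathbf h(U')=\mathbf h(U)$.
\end{itemize}
This proves the theorem. Indeed, if $\Gamma$ existed, then some $\Gamma(\mathbf h(U))$ would contain a tuple with $R_S>0$. The same tuple would lie in the capacity region of the second system, which is impossible. By Lemma~\ref{l:max}, the argument applies to both models.

We begin with an elementary fact. Let $\phi(t)=\log2-H_b((1-t)/2)$ on $[-1,1]$, so that $\phi'(t)=\frac12\log\frac{1+t}{1-t}$.

\begin{Lemma}\label{l:shape}
Let $a,b\in(0,1]$, $c\in[0,1]$, and $\gamma(t)=\phi(abt)-c\,\phi(at)$. On $(-1,1)$, $\gamma''(t)$ has the sign of
\begin{equation}\label{e:sign}
b^2-c-a^2b^2(1-c)t^2 .
\end{equation}
If $b^2\le c$, then $\gamma$ is concave. If $b^2>c$, then for some $t^*\in(0,1]$ the function $\gamma$ is strictly increasing on $[0,t^*]$, and decreasing and concave on $[t^*,1]$. In that case $\hat\gamma(t)=\gamma(\max\{|t|,t^*\})$.
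\end{Lemma}
\begin{proof}
The sign follows from $\phi''(t)=1/(1-t^2)$. If $b^2>c$, then on $[0,1)$ the derivative $\gamma'$ starts at zero, increases, and then possibly decreases. Let $t^*$ be its first positive zero, or $1$ if there is none. Since $\gamma$ is even, the stated function is a concave majorant of $\gamma$. Each of its values is attained by $\gamma$ itself or by a mixture of $\pm t^*$.
\end{proof}

\emph{Step 1: A binary source.} Let $T$ be a bit with $\Pr\{T=1\}=1/10$. Let $Y_0$ be its output through a BSC with crossover probability $1/4$, and let $Z_0$ be its output through a BEC with erasure probability $4/5$. Append two independent fair bits to each output, so that $H(Y_0|T),H(Z_0|T)\ge2\log2$.

Describe an input distribution by $t=1-2\Pr\{T=1\}$. Up to an additive constant, $g$ equals $\gamma(t)=\phi(t/2)-\phi(t)/5$, and the actual input is $t=4/5$. Since $1/4>1/5$, this function is not concave. Furthermore,
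\[
\gamma'(4/5)=\tfrac14\log\tfrac73-\tfrac15\log3<0,\qquad \gamma(1)=\tfrac34\log3-\tfrac65\log2<0=\gamma(0),
\]
because $7^5<3^9$ and $3^5<2^8$. By Lemma~\ref{l:shape}, the first inequality gives $t^*<4/5$, so $\hat\gamma(4/5)=\gamma(4/5)$. The second gives $\gamma(t)\ge\gamma(1)$ for all $t$. At the input $t$ we have $I(T;Y_0)-I(T;Z_0)=\gamma(1)-\gamma(t)$, so $P_{Z_0|T}$ is more capable than $P_{Y_0|T}$. These two facts show that every finite $U$ generated from $T$ satisfies
\begin{equation}\label{e:both}
I(U;Y_0)\le I(U;Z_0),\qquad I(T;Y_0|U)\le I(T;Z_0|U).
\end{equation}

\emph{Step 2: A degraded source with the same entropies.} Fix such a $U$. Let $T'=(T_1,T_2)$ consist of independent bits with
\[
H(T_1)=I(T;U),\qquad H(T_2)=H(T|U).
\]
Let $U'$ consist of $T_1$ and an independent finite variable of entropy $H(U|T)$. By data processing and \eqref{e:both}, there are numbers $0\le a_i\le b_i\le1$ with
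\begin{align*}
a_1H(T_1)&=I(U;Y_0),& a_2H(T_2)&=I(T;Y_0|U),\\
b_1H(T_1)&=I(U;Z_0),& b_2H(T_2)&=I(T;Z_0|U).
\end{align*}
Let $Y_0'$ reveal each $T_i$ independently with probability $a_i$ and erase it otherwise. Append an independent finite variable of entropy $H(Y_0|T)-H_b(a_1)-H_b(a_2)$, which is nonnegative by Step~1. Define $Z_0'$ in the same way from $b_1$, $b_2$, and $H(Z_0|T)$. Then $P_{Y'_0|T'}$ is stochastically degraded with respect to $P_{Z'_0|T'}$.

The joint entropies of a Markov chain $U-T-Y_0$ are determined by the six numbers
\[
I(T;U),\quad H(T|U),\quad H(U|T),\quad I(U;Y_0),\quad I(T;Y_0|U),\quad H(Y_0|T).
\]
By construction, these agree with their primed counterparts. So $(U,T,Y_0)$ and $(U',T',Y'_0)$ have the same joint entropies. The same holds for $(U,T,Z_0)$ and $(U',T',Z'_0)$.

\emph{Step 3: Part (b).} We must also match the entropies that involve both outputs. Let $\Theta$ be an independent fair bit, and let $\mathsf e$ be a new symbol. Put $(Y_1,Z_1)=(Y_0,\mathsf e)$ if $\Theta=0$, and $(Y_1,Z_1)=(\mathsf e,Z_0)$ if $\Theta=1$. For every subcollection $W$ of $(U,T)$, including the empty one,
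\begin{gather*}
H(Y_1|W)=\log2+\tfrac12H(Y_0|W),\qquad H(Z_1|W)=\log2+\tfrac12H(Z_0|W),\\
H(Y_1,Z_1|W)=\log2+\tfrac12H(Y_0|W)+\tfrac12H(Z_0|W).
\end{gather*}
Apply the same construction to the primed variables. Then $(U,T,Y_1,Z_1)$ and $(U',T',Y_1',Z_1')$ have the same joint entropies.

The construction halves the mutual information across each marginal channel, and it halves $g$ up to an additive constant. So Eve's channel is more capable in both systems $(\tX,X,Y,Z)=(T,T,Y_1,Z_1)$ and $(T',T',Y'_1,Z'_1)$. The function $g$ is not concave in the first and is concave in the second. By Lemma~\ref{l:max}, the first system has a positive key rate and satisfies ($*$). This proves (b), with $\tX=X$.

\emph{Step 4: Part (a).} Regard $T$ and $T'$ as elements of the group $\mathbb F_2^2$, identifying $T$ with $(T,0)$. Let $X_1$ be uniform on this group and let $L$ be uniform on $\{1,2\}$, independent of each other and of all earlier variables. Put $X_2=X_1+T$ and
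\[
X=(X_1,X_2),\qquad\tX=X_1+X_2=T,\qquad Y=(Y_1,L,X_L),\qquad Z=Z_1 .
\]
The input alphabet of this AC consists of the pairs whose sum lies in the alphabet of $T$. The AC feeds the sum to the channel of Step~3 and also gives the decoder one of the two summands. For every input distribution,
\[
I(X;Y)\ge\tfrac12H(X_1)+\tfrac12H(X_2)\ge\tfrac12H(X_1+X_2)\ge I(X;Z).
\]
The last step holds because $Z$ depends on $X$ only through the sum, and equals $\mathsf e$ with probability $1/2$ independently of the input. Thus the main channel is more capable. The same is true of the system built in this way from the primed variables.

Under the actual source distribution, $(L,X_L)$ is independent of $(U,T,Y_1,Z_1)$. So $g$ changes only by a constant, and the largest key rates of the two systems are those of Step~3.

Finally, the entropy of a subcollection of $(U,\tX,X,Y,Z)$ is computed as follows. Replace $\tX$ and $X$ by $T$, $Y$ by $Y_1$, and $Z$ by $Z_1$. Add $\log4$ if the subcollection contains $X$ or $Y$, and add a further $\log2$ if it contains $Y$. The same rule holds for the primed system. Hence $\mathbf h(U)=\mathbf h(U')$, which proves ($*$) and (a). \qed

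\section{Proof of Corollary \ref{c:bin}}\label{a:bin}
Put $a=1-2p$, $b=1-2\epsilon$, and $c=1-q$, so that $b^2-c=q-4\epsilon(1-\epsilon)$. Describe a distribution of $\tX$ by $t=1-2\Pr\{\tX=1\}$, so that $\pi_0$ is $t=0$. The reverse channel $P_{X|\tX}$ is a BSC with crossover probability $p$. The system is flat because $\tX$ is binary.

(a) Up to a constant, $g$ is the function $\gamma$ of Lemma~\ref{l:shape}. If $b^2\le c$, then $k\equiv0$. Otherwise $k(t)=\gamma(t^*)-\gamma(t)$ for $|t|\le t^*$, and $k(t)=0$ elsewhere. In both cases $k$ is largest at $t=0$, so condition (d) of Theorem~\ref{th:flat} holds with a constant $\ell$. Hence $\RG=\AG$.

The three bounds in \eqref{e:AG} equal
\[
q\log2+(1-q)H(X|U)-H(Y|U),\qquad H(Y|U)-H(\tX|U),\qquad (1-q)\log2+H(Y|U)-H(X|U).
\]
Since $H_b(p)\le H(X|U)\le\log2$, there is $\beta\in[0,1/2]$ with $H(X|U)=H_b(\beta*p)$. Mrs.\ Gerber's Lemma \cite{wz} states that if a bit has conditional entropy $H_b(s)$ given $U$, then its output through an independent BSC with crossover probability $r$ has conditional entropy at least $H_b(s*r)$. Applied from $X$ to $Y$, it gives $H(Y|U)\ge H_b(\beta*p*\epsilon)$. Applied from $\tX$ to $X$, it gives $H(\tX|U)\le H_b(\beta)$. A BSC test channel with crossover probability $\beta$ has the same $H(X|U)$ and meets both bounds with equality. This gives the stated region, and Lemma~\ref{l:cs} gives $\RC$.

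(b) Now $g=-\gamma$ up to a constant, and the displayed condition reads $0<b^2-c<a^2b^2(1-c)$. If it fails, then by \eqref{e:sign} the function $g$ is convex or concave. In either case $k$ is concave and (d) holds.

If the condition holds, then $g$ is strictly concave near $0$ but is not concave on $[-1,1]$. If $k(0)=0$, then (c) fails by Lemma~\ref{l:max}. If $k(0)>0$, then $\hat g$ is affine near $0$, so $k$ is strictly convex there and (d) fails. In both cases $\RG\ne\AG$. \qed

\end{document}
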